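\documentclass[letterpaper,11pt,oneside,reqno]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\usepackage[DIV=12]{typearea}
\allowdisplaybreaks
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sA}{\mathsf A}
\newcommand{\sL}{\mathsf L}
\newcommand{\sU}{\mathsf U}
\newcommand{\sd}{\mathsf d}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\begin{document}
\title{A Borodin--Okounkov--Geronimo--Case identity\\
with an explicit Szeg\H{o} constant for tilted Toeplitz minors}
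\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Petrov recently expressed the tilted Toeplitz minor
$\det[(\theta_i\xi_j\varphi)_{i-j}]_{i,j=1}^N$ with analytic tilts as a
Fredholm determinant times an unevaluated $N\times N$ Gram determinant, assumed
to be nonzero. We prove an identity with no Gram determinant, no invertibility
hypothesis, and no analyticity. It holds for all bounded tilts when
$\log\varphi$ has Sobolev regularity $\alpha>1/2$. If the logarithms of the
tilts have this regularity too, the prefactor can be taken to be an explicit
product of Szeg\H{o} constants of the local symbols $\theta_i\xi_j\varphi$,
$|i-j|\le1$. The remaining Fredholm determinant is then controlled by the
increments of the tilts, uniformly in $N$.

We deduce a strong Szeg\H{o} limit theorem when the logarithms of the tilts are
sampled from left-continuous profiles of finite $p$-variation, where $1\le p<2$
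and $\alpha>7/2-3/p$. Infinitely many jumps are allowed. An example shows that
the limit theorem fails at $p=2$. For $\alpha>7/2$ and profiles of H\"older
exponent above $1/3$, we compute the factor that corrects the asymptotics.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In Section~\ref{sub:background} we state the identity that we improve, and in
Section~\ref{sub:chains} we construct the new kernel.
Section~\ref{sub:main} lists the results, and Section~\ref{sub:related} compares
them with the literature and credits the ideas used.

\subsection{Background}
\label{sub:background}

For a scalar or matrix function $\psi$ on the unit circle $\mathbb T$, write
$(\psi)_k$ for its Fourier coefficients and $\widetilde\psi(z)=\psi(1/z)$. Let
$T(\psi)=[(\psi)_{i-j}]_{i,j\ge0}$ and $\cH(\psi)=[(\psi)_{i+j+1}]_{i,j\ge0}$ be
its Toeplitz and Hankel operators. For scalar functions put
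\begin{equation*}
\langle u,v\rangle\coloneqq\sum_{k\ge1}k\,(u)_k(v)_{-k}
=\tr\cH(u)\cH(\widetilde v),\qquad
G(e^u)\coloneqq e^{(u)_0},\qquad Z(e^u)\coloneqq e^{\langle u,u\rangle}.
\end{equation*}
The bilinear form $\langle\cdot,\cdot\rangle$ is not symmetric.

Let $\varphi=G(\varphi)\varphi_-\varphi_+$ be the Wiener--Hopf factorization of a
sufficiently smooth nonvanishing symbol of winding number zero, with
$\varphi_+(0)=\varphi_-(\infty)=1$. Set $b=\varphi_-/\varphi_+$, $c=1/b$, and
$K=\cH(b)\cH(\widetilde c)$. The Borodin--Okounkov--Geronimo--Case (BOGC)
identity \cite{GC}, \cite{BO}, \cite{BW} reads
\begin{equation}
\label{eq:BOGC}
\det[(\varphi)_{i-j}]_{i,j=1}^N=G(\varphi)^N\,Z(\varphi)\,
\det\bigl(I-[K_{ij}]_{i,j\ge N}\bigr).
\end{equation}
Its prefactor is explicit and its last factor tends to $1$, so it contains the
strong Szeg\H{o} theorem.

Petrov \cite{Petrov} extended \eqref{eq:BOGC} to the \emph{tilted Toeplitz minor}
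\begin{equation*}
D_N^{\xi,\theta}(\varphi)\coloneqq
\det\bigl[(\theta_i\,\xi_j\,\varphi)_{i-j}\bigr]_{i,j=1}^N .
\end{equation*}
He takes $\log\varphi$ H\"older of exponent above $1/2$, the column tilts $\xi_j$
bounded analytic in $|z|<1$, and the row tilts $\theta_i$ bounded analytic in
$|z|>1$. From these data he builds maps $R\colon\ell^2\to\mathbb C^N$ and
$C\colon\mathbb C^N\to\ell^2$. His main theorem says that if the Gram matrix
$\Gamma=RC$ is invertible, then
\begin{equation}
\label{eq:Petrov}
D_N^{\xi,\theta}(\varphi)=G(\varphi)^N Z(\varphi)\cdot\det\Gamma\cdot
\det\nolimits_{\operatorname{Ker}R}\bigl(I-(I-C\Gamma^{-1}R)K\bigr).
\end{equation}

The determinant $\det\Gamma$ has the same size as the minor, it depends on the
symbol and on all the tilts, and $\Gamma^{-1}$ enters the kernel. For
$\varphi=1$ the matrix $\Gamma$ is the matrix of the minor itself. Thus
\eqref{eq:Petrov} does not by itself identify the contribution of the tilts to
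the Szeg\H{o} constant. Our aim is an identity that does.

\subsection{Chains and their kernels}
\label{sub:chains}

Fix $\alpha>1/2$, and let $\cB$ be the Sobolev space on $\mathbb T$ with norm
$\|\psi\|^2=\sum_k(1+|k|)^{2\alpha}|(\psi)_k|^2$. Up to an equivalent norm it is
a Banach algebra. It contains $C^{\alpha'}(\mathbb T)$ for $\alpha'>\alpha$, and
Hankel operators with symbols in $\cB$ are Hilbert--Schmidt. We encode the tilts
in a sequence of $2\times2$ matrix functions with differences of rank at most one.

\begin{definition}
\label{def:chain}
A \emph{state} is a matrix function
\begin{equation*}
\sigma=[\vartheta,\eta,\varepsilon]\coloneqq
\begin{pmatrix}1&-\eta\\ \vartheta&\varepsilon\end{pmatrix},\qquad
\vartheta,\eta\in\cB,\quad\varepsilon\in\{0,1\},
\end{equation*}
such that $\det\sigma=e^{\lambda}$ with $\lambda\in\cB$. A \emph{chain} consists
of states $\sigma_r=[\vartheta_r,\eta_r,\varepsilon_r]$, $0\le r\le m$, and
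integer \emph{positions} $n_1,\dots,n_m$. We require that $\sigma_0$ and
$\sigma_m$ have the form $[\,\cdot\,,0,1]$, and take $\lambda_0=\lambda_m=0$.
Each step $\sigma_{r-1}\to\sigma_r$ is either a \emph{column step}, which keeps
$\vartheta$, or a \emph{row step}, which keeps $\eta$ and $\varepsilon$.
\end{definition}

Write $\sigma_r-\sigma_{r-1}=f_rg_r$, where
\begin{equation}
\label{eq:fg}
\begin{aligned}
f_r&=z^{n_r}(\eta_{r-1}-\eta_r,\ \varepsilon_r-\varepsilon_{r-1})^\top,&
g_r&=z^{-n_r}(0,1)&&\text{(column step)},\\
f_r&=z^{n_r}(0,1)^\top,&
g_r&=z^{-n_r}(\vartheta_r-\vartheta_{r-1},\ 0)&&\text{(row step)}.
\end{aligned}
\end{equation}
Factor $d_r\coloneqq e^{\lambda_r-\lambda_{r-1}}=d_r^-d_r^+$, where $\log d_r^-$
and $\log d_r^+$ collect the negative and the nonnegative Fourier modes of
$\lambda_r-\lambda_{r-1}$. Define $m\times m$ matrix functions $\sL$ (lower
unitriangular) and $\sU$ (upper unitriangular) by
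\begin{equation}
\label{eq:LU}
\sL_{sr}\coloneqq\frac{d_r^-}{d_s^-}\,g_s\sigma_r^{-1}f_r,\qquad
\sU_{rs}\coloneqq\frac{d_r^+}{d_s^+}\,g_r\sigma_r^{-1}f_s,\qquad r<s.
\end{equation}
The \emph{kernel} of the chain is the trace class operator
\begin{equation}
\label{eq:kernel}
\cK\coloneqq-\,T(\sL)^{-1}\,\cH(\sL)\,\cH(\widetilde\sU)\,T(\sU)^{-1}
\end{equation}
on $m$ copies of $\ell^2(\mathbb Z_{\ge0})$. The inverses always exist and are
finite sums; for instance, $T(\sL)^{-1}=\sum_{k<m}T(I-\sL)^k$. Only scalar
Wiener--Hopf factorizations enter $\cK$.

We call the tilts \emph{regular} if $\xi_j=e^{u_j}$ and $\theta_i=e^{v_i}$ with
$u_j,v_i\in\cB$. Equivalently, they lie in $\cB$, do not vanish on $\mathbb T$,
and have winding number zero. They need not be analytic. Regular tilts and a
symbol with $\log\varphi\in\cB$ define the \emph{staircase chain}, which has $2N$
steps (positions are written over the arrows):
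\begin{multline}
\label{eq:staircase}
[\theta_1,0,1]\xrightarrow{1}[\theta_1,\varphi\xi_1,0]
\xrightarrow{2}[\theta_1,\varphi\xi_2,0]
\xrightarrow{2}[\theta_2,\varphi\xi_2,0]\xrightarrow{3}\cdots\\
\cdots\xrightarrow{N}[\theta_N,\varphi\xi_N,0]\xrightarrow{N+1}[\theta_N,0,1].
\end{multline}

\subsection{Main results}
\label{sub:main}

\paragraph{Standing assumptions.}
We always assume $\log\varphi\in\cB$. Every symbol allowed in \cite{Petrov}
satisfies this for some $\alpha>1/2$. We put $\gamma\coloneqq(\alpha-\frac12)/3$.
For regular tilts we write
\begin{equation*}
w_{i,j}\coloneqq v_i+u_j+\log\varphi,\qquad
\Delta u_j\coloneqq u_{j+1}-u_j,\qquad \Delta v_j\coloneqq v_{j+1}-v_j,
\end{equation*}
and set $\delta_j\coloneqq\|\Delta u_j\|+\|\Delta v_j\|$ for $1\le j<N$, and
$\delta_0=\delta_N\coloneqq1$.

\paragraph{(1) Identity with an explicit constant (Theorem~\ref{thm:main}).}
For regular tilts and every $N$,
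\begin{equation}
\label{eq:main}
D_N^{\xi,\theta}(\varphi)=\cG_N\,\cZ_N\,\det(I-\cK),
\end{equation}
where $\cK$ is the kernel of the staircase chain and
\begin{equation}
\label{eq:GZ}
\cG_N\coloneqq\prod_{j=1}^NG(\theta_j\xi_j\varphi),\qquad
\cZ_N\coloneqq\exp\biggl\{\sum_{j=1}^N\langle w_{j,j},w_{j,j}\rangle
-\sum_{j=1}^{N-1}\langle w_{j+1,j},w_{j,j+1}\rangle\biggr\}.
\end{equation}
For trivial tilts this is \eqref{eq:BOGC}.

\paragraph{(2) Arbitrary bounded tilts (Theorem~\ref{thm:bounded}).}
For any $\xi_j,\theta_i\in L^\infty(\mathbb T)$, formula \eqref{eq:main} holds
with the constants of any chosen regular reference tilts and the kernel
\eqref{eq:kernel} of a longer chain. The trivial reference gives
$D_N^{\xi,\theta}(\varphi)=G(\varphi)^NZ(\varphi)\det(I-\cK)$. This covers every
case of \eqref{eq:Petrov}, as well as singular $\Gamma$ and non-analytic tilts.
In this generality we do not claim that the Fredholm determinant is close to $1$.

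\paragraph{(3) Strong Szeg\H{o} theorem (Theorems~\ref{thm:error} and~\ref{thm:szego}).}
For regular tilts put
\begin{equation}
\label{eq:E}
\cE_N\coloneqq\sum_{0\le i<j\le N}\frac{\delta_i\,\delta_j}{(j-i)^{2\gamma}}.
\end{equation}
If $\|u_j\|$, $\|v_j\|$ and $\sum_j\delta_j^2$ stay bounded and $\cE_N\to0$, then
the Fredholm determinant in \eqref{eq:main} tends to $1$, at an explicit rate.
In particular, let $u_j=u(j/N)$ and $v_j=v(j/N)$, where
$u,v\colon[0,1]\to\cB$ are left-continuous of finite $p$-variation, with
$1\le p<2$ and $\alpha>7/2-3/p$. Then $D_N^{\xi,\theta}(\varphi)/\cG_N$ converges
to a nonzero limit given by a Young integral. For profiles of bounded variation,
every $\alpha>1/2$ is allowed.

\paragraph{(4) Rougher tilts and sharpness (Theorem~\ref{thm:rough} and Proposition~\ref{prop:sharp}).}
If $\alpha>7/2$, the norms $\|u_j\|,\|v_j\|$ stay bounded, and
$\sum_{0<j<N}\delta_j^3\to0$, then
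$D_N^{\xi,\theta}(\varphi)\sim\cG_N\cZ_Ne^{\mathcal R_N}$, where $\mathcal R_N$ is
an explicit quadratic form in the increments. We use this to exhibit a
H\"older-$\frac12$ profile for which $D_N^{\xi,\theta}(\varphi)/\cG_N$ has no
limit. So the condition $p<2$ in (3) cannot be relaxed to $p\le2$. We do not
claim that the conditions on $\alpha$ are optimal.

\medskip
All of these results rest on an identity for general chains,
Theorem~\ref{thm:chain}.

\subsection{Related work}
\label{sub:related}

\paragraph{(i) Fredholm formulas for Toeplitz-like minors.}
The closest result is \eqref{eq:Petrov}. Tierz \cite{Tierz} points out that for
certain symbols its Fredholm factor reduces to a determinant of bounded size,
while the Gram factor remains of size $N$. Baik--Liao--Liu \cite{BLL} and
Liu--Tripathi \cite{LT} write determinants of sums of contour integral matrices,
which are related to tilted minors, as Fredholm determinants of finite rank.
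Their kernels involve an auxiliary function solving a system of integral
equations, and their identities do not split off a Szeg\H{o} constant.
B\"ottcher \cite{Bottcher} extended \eqref{eq:BOGC} to compressions of a single
Toeplitz operator to model spaces.

\paragraph{(ii) Toeplitz determinants with variable coefficients.}
Without analyticity, tilted minors include the determinants
$\det[(a(j/N,\cdot))_{i-j}]$, a variant of those introduced by
Kac--Murdock--Szeg\H{o} \cite{KMS}. Strong limit theorems for symbols $a(x,z)$
that are smooth in $x$ are due to Mejlbo--Schmidt \cite{MS} and Ehrhardt--Shao
\cite{ES}; see the survey \cite{BLM}. (The midpoint sampling of \cite{KMS},
\cite{MS} is not of tilted form, and we do not treat it.) So for smooth one-sided
profiles, the limit in (3) is not new. Bourget--McMillen \cite{BM}, extending a
formula of Kac \cite{Kac}, allowed finitely many jumps for the discrete
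Schr\"odinger operator with a piecewise twice differentiable potential. To our
knowledge, the exact identity \eqref{eq:main} is new even for one-sided tilts, as
are the limit theorem for general symbols under a $p$-variation condition and the
threshold $p=2$.

\paragraph{(iii) Sources of the method.}
The operator attached to a chain is integrable in the sense of \cite{IIKS}.
Treating a Toeplitz determinant in this way and factoring the jump matrix into
triangular matrices goes back to Deift \cite{Deift}; Baik--Deift--Rains
\cite{BDR} connected integrable operators with \eqref{eq:BOGC}. The quantity
$\det(I-\cK)$ is a value of the standard cocycle of the loop group \cite{SW}.
Bertola \cite{Bertola} builds related Fredholm determinants from triangular
factorizations of general jump matrices. We evaluate the constant with the
Pincus--Helton--Howe formula \cite{HH}, as Widom \cite{Widom} did in the Toeplitz
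case, and we pass to its limit by the point-removal argument of Young
\cite{Young}.

\section{Abstract identity for chains}
\label{sec:abstract}

Let $Q_n$ be the orthogonal projection of $L^2=L^2(\mathbb T)$ onto the closed
span of $\{z^k\}_{k\ge n}$, and let $H=Q_0L^2$. Functions are identified with
multiplication operators. We shall use the standard identity
\begin{equation}
\label{eq:TH}
T(\psi\chi)-T(\psi)T(\chi)=Q_0\psi(I-Q_0)\chi\big|_H=\cH(\psi)\cH(\widetilde\chi).
\end{equation}
In particular, $T(d_r)=T(d_r^-)T(d_r^+)$ is invertible.

To a chain we attach the operator on $L^2\oplus L^2$
\begin{equation}
\label{eq:M}
M\coloneqq\sigma_0+\sum_{r=1}^mf_rQ_0g_r
\eqqcolon\begin{pmatrix}I&-\Xi\\ \Theta&E\end{pmatrix}
=\begin{pmatrix}I&0\\ \Theta&I\end{pmatrix}
\begin{pmatrix}I&-\Xi\\0&E+\Theta\Xi\end{pmatrix}.
\end{equation}
For $k\in\mathbb Z$, define the \emph{accumulated value} at $k$ by
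\begin{equation*}
[\vartheta^{(k)},\eta^{(k)},\varepsilon^{(k)}]\coloneqq
\sigma_0+\sum_{r\colon n_r\le k}(\sigma_r-\sigma_{r-1}).
\end{equation*}
By \eqref{eq:fg} and $z^nQ_0z^{-n}=Q_n$, we have $\Xi z^j=\eta^{(j)}z^j$,
$Ez^j=\varepsilon^{(j)}z^j$, and $(\Theta h)_i=(\vartheta^{(i)}h)_i$. Hence
\begin{equation}
\label{eq:entries}
(E+\Theta\Xi)_{ij}=\varepsilon^{(j)}\mathbf 1_{i=j}
+\bigl(\vartheta^{(i)}\eta^{(j)}\bigr)_{i-j},\qquad i,j\in\mathbb Z.
\end{equation}
This matrix differs from the identity in finitely many columns, so
$\tau\coloneqq\det(E+\Theta\Xi)$ is a finite determinant.

The proof of Theorem~\ref{thm:chain} uses two lemmas. Write $X'\equiv X$ if
$X'-X$ is trace class. If in addition $X$ is invertible, set
$[X':X]\coloneqq\det(X'X^{-1})$. By the standard properties of Fredholm
determinants \cite{Simon},
\begin{equation*}
[X'':X']\,[X':X]=[X'':X],\qquad [X'Y':XY]=[X':X]\,[Y':Y].
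\end{equation*}
If $X'$ and $X$ are block triangular of the same shape and the diagonal blocks of
$X$ are invertible, then $[X':X]$ is the product of the brackets of the diagonal
blocks.

\begin{lemma}
\label{lem:relative}
{\rm(a)} Let $A\equiv A'$ and $B\equiv B'$ be bounded operators acting in
opposite directions between two Hilbert spaces, with $I+AB$ invertible. Then
\begin{equation*}
[I+A'B':I+AB]=[I+B'A':I+BA].
\end{equation*}
{\rm(b)} For $u,v\in\cB$ we have
$[T(e^u)T(e^v):T(e^{u+v})]=e^{-\langle u,v\rangle}$.
\end{lemma}

\begin{proof}
(a) The operators $I+AB$ and $I+BA$ are invertible simultaneously, and
\begin{equation*}
\begin{pmatrix}I+AB&-A\\0&I\end{pmatrix}\begin{pmatrix}I&0\\B&I\end{pmatrix}
=\begin{pmatrix}I&0\\B&I\end{pmatrix}\begin{pmatrix}I&-A\\0&I+BA\end{pmatrix}.
\end{equation*}
Take the bracket of the primed version of this equality against the unprimed one.

(b) Let $X=T(u_+)$ and $Y=T(v_-)$, where the subscripts denote the parts with
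nonnegative and negative modes. By \eqref{eq:TH},
\begin{equation*}
T(e^u)T(e^v)=T(e^{u_-})e^Xe^YT(e^{v_+}),\qquad
T(e^{u+v})=T(e^{u_-})e^Ye^XT(e^{v_+}),
\end{equation*}
and $XY-YX=-\cH(u)\cH(\widetilde v)$. The Pincus--Helton--Howe formula
\cite{HH} states that $\det(e^Xe^Ye^{-X}e^{-Y})=e^{\tr(XY-YX)}$ for bounded
operators with trace class commutator. This gives the claim.
\end{proof}

Let $f$ be the $2\times m$ matrix with columns $f_r$, let $g$ be the $m\times2$
matrix with rows $g_r$, and let $a$ be the $2\times m$ matrix with columns
$a_r\coloneqq\sigma_{r-1}^{-1}f_r$. Put $\sd=\operatorname{diag}(d_r)$ and
$\sd_\pm=\operatorname{diag}(d_r^\pm)$. The matrices
$L\coloneqq\sd_-\sL\sd_-^{-1}$ and $U\coloneqq\sd_+^{-1}\sU\sd_+$ are given by
\eqref{eq:LU} without the scalar prefactors.

\begin{lemma}
\label{lem:gauss}
The matrix $J\coloneqq I+g\sigma_0^{-1}f$ satisfies
$J=L\,\sd\,U=\sd_-\sL\sU\sd_+$. Moreover, $aU=\sigma_0^{-1}f$, and
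\begin{equation}
\label{eq:inverses}
(L^{-1})_{sr}=-g_s\sigma_{s-1}^{-1}f_r,\qquad
(U^{-1})_{rs}=-g_r\sigma_{s-1}^{-1}f_s,\qquad r<s.
\end{equation}
\end{lemma}

\begin{proof}
From $\sigma_r=\sigma_{r-1}+f_rg_r$ we get
\begin{gather*}
d_r=1+g_r\sigma_{r-1}^{-1}f_r,\qquad
\sigma_{r-1}^{-1}f_r=d_r\sigma_r^{-1}f_r,\qquad
g_r\sigma_{r-1}^{-1}=d_rg_r\sigma_r^{-1},\\
\sigma_{r-1}^{-1}-\sigma_r^{-1}=d_r\,\sigma_r^{-1}f_rg_r\sigma_r^{-1}.
\end{gather*}
The last equality makes all the sums below telescope. In
$\sum_rL_{sr}d_rU_{rt}$, put $k=\min(s,t)$. The terms with $r<k$ add up to
$g_s(\sigma_0^{-1}-\sigma_{k-1}^{-1})f_t$, and the term $r=k$ is
$\mathbf 1_{s=t}+g_s\sigma_{k-1}^{-1}f_t$. The total is $J_{st}$. Likewise, the
$s$-th column of $aU$ is
$a_s+(\sigma_0^{-1}-\sigma_{s-1}^{-1})f_s=\sigma_0^{-1}f_s$. Finally, the product
of $L$ and its claimed inverse has $(s,r)$ entry
\begin{equation*}
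g_s\sigma_r^{-1}f_r-g_s(\sigma_r^{-1}-\sigma_{s-1}^{-1})f_r
-g_s\sigma_{s-1}^{-1}f_r=0,\qquad r<s.
\end{equation*}
The computation for $U$ is the same, with $g_r,f_s$ in place of $g_s,f_r$.
\end{proof}

\begin{theorem}
\label{thm:chain}
For every chain we have $\tau=e^{\mathcal C}\det(I-\cK)$, where
\begin{equation}
\label{eq:C}
\mathcal C=-\sum_{r=1}^mn_r\,(\lambda_r-\lambda_{r-1})_0
-\sum_{\text{\rm column steps}}\langle\lambda_{r-1},\lambda_r-\lambda_{r-1}\rangle
-\sum_{\text{\rm row steps}}\langle\lambda_r-\lambda_{r-1},\lambda_{r-1}\rangle .
\end{equation}
\end{theorem}

\begin{proof}
Replace all $\vartheta_r,\eta_r$ by their partial Fourier sums of a common large
order. This gives a chain whose logarithms $\lambda_r$ and matrices $\sL,\sU$
converge in $\cB$ to the original ones. Then $\tau$ and $\mathcal C$ converge,
and $\cK$ converges in trace norm. We may therefore assume that all functions are
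smooth, so that they commute with $Q_0$ modulo trace class operators.

\smallskip
\emph{Step 1: comparison with a product.}
The operator $W_r\coloneqq I+a_rQ_0g_r$ is invertible, because
$I+T(g_ra_r)=T(d_r)$ is. Put $W\coloneqq\sigma_0W_1\cdots W_m$. We claim that
\begin{equation}
\label{eq:step1}
[M:W]=\det(I-\cK).
\end{equation}
Let $B=Q_0g\colon L^2\oplus L^2\to H^m$. Expanding the product gives
\begin{equation*}
W_1\cdots W_m=I+\sum_{k\ge1}\ \sum_{r_1<\dots<r_k}
a_{r_1}T(g_{r_1}a_{r_2})\cdots T(g_{r_{k-1}}a_{r_k})Q_0g_{r_k}.
\end{equation*}
By \eqref{eq:inverses}, the functions $g_ra_s$ with $r<s$ are the entries of
$I-U^{-1}$. So $\sigma_0^{-1}W=I+AB$ with $A=a\,T(U^{-1})^{-1}$. By
Lemma~\ref{lem:gauss}, $\sigma_0^{-1}M=I+A'B$ with $A'=aU|_{H^m}$. We have
$A'\equiv aT(U)\equiv A$, and
\begin{equation*}
I+BA'=T(J),\qquad
I+BA=T(U^{-1}+ga)\,T(U^{-1})^{-1}=T(L\sd)\,T(U^{-1})^{-1}.
\end{equation*}
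Here $T(J)=T(\sd_-)T(\sL\sU)T(\sd_+)$ and $T(L\sd)=T(\sd_-)T(\sL)T(\sd_+)$. The
operators $T(\sd_+)T(U^{-1})^{-1}$ and $T(\sU)T(\sd_+)$ differ by a trace class
operator and are block upper triangular with the same diagonal. Their bracket is
therefore $1$. Lemma~\ref{lem:relative}(a) now gives
\begin{equation*}
[M:W]=\bigl[T(\sd_-)T(\sL\sU)T(\sd_+):T(\sd_-)T(\sL)T(\sU)T(\sd_+)\bigr]
=\bigl[T(\sL\sU):T(\sL)T(\sU)\bigr].
\end{equation*}
By \eqref{eq:TH}, this is \eqref{eq:step1}.

\smallskip
\emph{Step 2: moving the row steps to the left.}
The operator $W_r'\coloneqq I+f_rQ_0g_r\sigma_{r-1}^{-1}$ is invertible for the
same reason as $W_r$. Set $V_0=\sigma_0$. Put $V_r=V_{r-1}W_r$ for a column step,
and $V_r=W_r'V_{r-1}$ for a row step. By induction,
\begin{equation}
\label{eq:V}
V_r^{\pm1}\equiv\sigma_0^{\pm1}(I-Q_0)+\sigma_r^{\pm1}Q_0 .
\end{equation}
For a row step write $W_r=I+AB$ and $V_{r-1}^{-1}W_r'V_{r-1}=I+A'B'$, where now
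\begin{equation*}
A=\sigma_{r-1}^{-1}f_r|_H,\qquad B=Q_0g_r,\qquad
A'=V_{r-1}^{-1}f_r|_H,\qquad B'=Q_0g_r\sigma_{r-1}^{-1}V_{r-1}.
\end{equation*}
By \eqref{eq:V}, $A'\equiv A$ and $B'\equiv B$. Moreover, $B'A'=BA$ exactly. So
Lemma~\ref{lem:relative}(a) gives $[V_r:V_{r-1}W_r]=1$. By induction,
$[V_m:W]=1$.

\smallskip
\emph{Step 3: reduction to scalar operators.}
By \eqref{eq:fg}, for a column step and a row step, respectively,
\begin{equation*}
W_r=\begin{pmatrix}I&*\\0&S_r\end{pmatrix},\quad S_r=I+(d_r-1)Q_{n_r};\qquad
W_r'=\begin{pmatrix}I&0\\ {*}&S_r\end{pmatrix},\quad S_r=I+Q_{n_r}(d_r-1).
\end{equation*}
Since $\sigma_0$ is lower unitriangular, there are operators $\Theta',\Xi'$ with
\begin{equation*}
V_m=\begin{pmatrix}I&0\\ \Theta'&I\end{pmatrix}
\begin{pmatrix}I&-\Xi'\\0&S\end{pmatrix}.
\end{equation*}
Here $S$ is obtained from $I$ by multiplying successively by $S_1,\dots,S_m$, on
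the right for column steps and on the left for row steps. As $V_m\equiv M$,
comparison with \eqref{eq:M} shows that $\Theta'\equiv\Theta$, $\Xi'\equiv\Xi$,
and $S\equiv E+\Theta\Xi\equiv I$. Therefore
\begin{equation*}
\det(I-\cK)=[M:V_m]=\tau/\det S .
\end{equation*}

\emph{Step 4: the constant.}
Put $T_n(\psi)=I-Q_n+Q_n\psi Q_n$. The operator $S_r$ is block triangular with
respect to $Q_{n_r}$. Its diagonal part is $T_{n_r}(d_r)$ and its off-diagonal
block is trace class, so $[S_r:T_{n_r}(d_r)]=1$. Next,
$T_n(d_r)=T_n(d_r^-)T_n(d_r^+)$, and $T_n(d_r^\pm)$ is block triangular on
$\mathbb Cz^n\oplus Q_{n+1}L^2$. Thus
$[T_n(d_r^\pm):T_{n+1}(d_r^\pm)]=(d_r^\pm)_0$. Since
$(d_r^-)_0(d_r^+)_0=G(d_r)$, we obtain
\begin{equation*}
[S_r:T_0(d_r)]=G(d_r)^{-n_r}.
\end{equation*}
It follows that $\det S=\det\Pi_m\cdot\prod_rG(d_r)^{-n_r}$. Here $\Pi_0=I$, and
$\Pi_r$ is $\Pi_{r-1}T(d_r)$ for a column step and $T(d_r)\Pi_{r-1}$ for a row
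step. By Lemma~\ref{lem:relative}(b), passing from $r-1$ to $r$ multiplies
$[\Pi_r:T(e^{\lambda_r})]$ by
\begin{equation*}
e^{-\langle\lambda_{r-1},\lambda_r-\lambda_{r-1}\rangle}\qquad\text{or}\qquad
e^{-\langle\lambda_r-\lambda_{r-1},\lambda_{r-1}\rangle},
\end{equation*}
respectively. Since $\lambda_0=\lambda_m=0$, we conclude that
$\det S=e^{\mathcal C}$.
\end{proof}

\begin{remark}
\label{rmk:trivial}
Deleting a step with $\sigma_r=\sigma_{r-1}$ changes neither $\tau$ nor
$e^{\mathcal C}$, and so it does not change $\det(I-\cK)$. If the tilts change $k$
times in total, the staircase chain thus needs only $k+2$ steps, whatever the
value of $N$.
\end{remark}

\section{Specialization to tilted Toeplitz minors}
\label{sec:specialization}

By \eqref{eq:entries}, we have $\tau=D_N^{\xi,\theta}(\varphi)$ for every chain
whose accumulated values are
\begin{equation}
\label{eq:represent}
[\theta_k,\varphi\xi_k,0]\quad\text{for }1\le k\le N,\qquad
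[\,\cdot\,,0,1]\quad\text{for all other }k.
\end{equation}
Different chains with this property split the same minor differently into a
constant and a Fredholm determinant.

\subsection{Regular tilts}

\begin{theorem}
\label{thm:main}
Let $\log\varphi\in\cB$, let the tilts be regular, and let $\cK$ be the kernel
\eqref{eq:kernel} of the staircase chain \eqref{eq:staircase}. Then for every
$N\ge1$,
\begin{equation*}
D_N^{\xi,\theta}(\varphi)=\cG_N\,\cZ_N\,\det(I-\cK),
\end{equation*}
with $\cG_N$ and $\cZ_N$ given by \eqref{eq:GZ}.
\end{theorem}

\begin{proof}
The staircase chain satisfies \eqref{eq:represent}, and its logarithms
$\lambda_r$ are $0,w_{1,1},w_{1,2},w_{2,2},\dots,w_{N,N},0$. After summation by
parts, the first term of \eqref{eq:C} becomes
$\sum_{r<m}(n_{r+1}-n_r)(\lambda_r)_0=\sum_j(w_{j,j})_0$, which gives $\cG_N$. In
the bilinear terms, the first step contributes $0$ and the last one contributes
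$\langle w_{N,N},w_{N,N}\rangle$. For $1\le j<N$, the two steps at position $j+1$
contribute
\begin{equation}
\label{eq:junction}
-\langle w_{j,j},\Delta u_j\rangle-\langle\Delta v_j,w_{j,j+1}\rangle
=\langle w_{j,j},w_{j,j}\rangle-\langle w_{j+1,j},w_{j,j+1}\rangle .
\end{equation}
These terms give $\cZ_N$, and Theorem~\ref{thm:chain} finishes the proof.
\end{proof}

\begin{remark}
Suppose the tilts are regular and also analytic as in \cite{Petrov}. Then the
$u_j$ have no negative modes and the $v_i$ have no positive modes. So
\eqref{eq:junction} vanishes, and
\begin{equation*}
\cG_N\cZ_N=G(\varphi)^N\,Z(\theta_N\xi_N\varphi)\prod_{j=1}^N\xi_j(0)\theta_j(\infty).
\end{equation*}
In this case the Szeg\H{o} constant depends on the tilts only through the last
row and column.
\end{remark}

\subsection{Arbitrary bounded tilts}

Let $\xi_j,\theta_i\in L^\infty(\mathbb T)$, and choose any regular
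\emph{reference tilts} $\xi_j^\circ,\theta_i^\circ$. Starting from $[0,0,1]$, take
the following steps.
\begin{enumerate}
\item For $j=1,\dots,N$, make the excursion
$[0,0,1]\xrightarrow{j}[0,\varphi(\xi_j-\xi_j^\circ),1]\xrightarrow{j+1}[0,0,1]$
by two column steps.
\item For $i=1,\dots,N$, make the excursion
$[0,0,1]\xrightarrow{i}[\theta_i-\theta_i^\circ,0,1]\xrightarrow{i+1}[0,0,1]$
by two row steps.
\item Make the row step $[0,0,1]\xrightarrow{1}[\theta_1^\circ,0,1]$, and then
follow the staircase chain of the reference tilts.
\end{enumerate}
The matrices in the excursions have determinant $1$, so formulas
\eqref{eq:fg}--\eqref{eq:kernel} define a bounded operator $\cK$ even though the
entries need not lie in $\cB$.

\begin{theorem}
\label{thm:bounded}
For $\log\varphi\in\cB$ and arbitrary $\xi_j,\theta_i\in L^\infty(\mathbb T)$, this
operator $\cK$ is trace class, and
\begin{equation*}
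D_N^{\xi,\theta}(\varphi)=\cG_N^\circ\,\cZ_N^\circ\,\det(I-\cK),
\end{equation*}
where $\cG_N^\circ,\cZ_N^\circ$ are the constants \eqref{eq:GZ} of the reference
tilts. For $\xi_j^\circ=\theta_i^\circ=1$ the prefactor is
$G(\varphi)^NZ(\varphi)$.
\end{theorem}

\begin{proof}
The accumulated values are \eqref{eq:represent}, and $\lambda_r=0$ before the
staircase begins. So for tilts in $\cB$ the claim follows from
Theorem~\ref{thm:chain} and the computation in the proof of
Theorem~\ref{thm:main}.

In general, by \eqref{eq:TH} the $(s,t)$ block of $\cH(\sL)\cH(\widetilde\sU)$ is
\begin{equation*}
\sum_{r<\min(s,t)}Q_0\,\frac{g_s}{d_s^-}\,\Omega_r\,\frac{f_t}{d_t^+}\bigg|_H,
\qquad
\Omega_r\coloneqq d_r^-\sigma_r^{-1}f_r\,(I-Q_0)\,g_r\sigma_r^{-1}d_r^+ .
\end{equation*}
If $r$ belongs to part 3, then so do $s$ and $t$. The corresponding term is a
product of two Hilbert--Schmidt Hankel operators that depend only on $\varphi$ and
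the reference tilts.

Now let the steps $r,r+1$ form an excursion, with positions $j,j+1$. For $k=r$ and
$k=r+1$ we have $d_k^\pm=1$, $\sigma_k^{-1}f_k=f_k$, and $g_k\sigma_k^{-1}=g_k$.
So $\Omega_r+\Omega_{r+1}$ is the product, in one order or the other, of
$\sigma_r-I$ and $Q_{j+1}-Q_j$. It has rank at most one. The operator $\Omega_r$
occurs without $\Omega_{r+1}$ only if $\min(s,t)=r+1$, and then it contributes
zero because $g_{r+1}f_r=g_rf_{r+1}=0$. Hence $\cK$ is trace class.

Finally, replace $\varphi(\xi_j-\xi_j^\circ)$ and $\theta_i-\theta_i^\circ$ by
their Fej\'er means, which converge boundedly almost everywhere. We have just
written $\cK$ as a finite sum of fixed trace class operators, multiplied on both
sides by operators that converge strongly together with their adjoints. So $\cK$
converges in trace norm. The entries \eqref{eq:entries} converge as well, and the
identity passes to the limit.
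\end{proof}

Under the hypotheses of \eqref{eq:Petrov} and with the trivial reference,
$\det(I-\cK)$ therefore equals the product of the Gram determinant and the oblique
Fredholm determinant in \eqref{eq:Petrov}.

\subsection{Reduction to the classical identity}

Take $\xi_j=\theta_i=1$. By Remark~\ref{rmk:trivial}, the staircase reduces to
$[1,0,1]\xrightarrow{1}[1,\varphi,0]\xrightarrow{N+1}[1,0,1]$. With
$G=G(\varphi)$, we have $d_1^-=1/d_2^-=\varphi_-$ and $d_1^+=1/d_2^+=G\varphi_+$.
Formula \eqref{eq:LU} gives
\begin{equation*}
\sL_{21}=z^{-N}(\varphi_-^2-b/G),\qquad \sU_{12}=z^N(Gc-G^2\varphi_+^2).
\end{equation*}
The terms with $\varphi_\pm^2$ do not contribute to the Hankel operators in
\eqref{eq:kernel}. Thus $\cK=0\oplus\cH(z^{-N}b)\cH(z^{-N}\widetilde c)$. The
second summand has entries $K_{N+i,N+j}$, so Theorem~\ref{thm:main} becomes
\eqref{eq:BOGC}.

\section{Size of the Fredholm determinant}
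\label{sec:size}

Consider a chain with $n_1\le\dots\le n_m$ and with the trivial steps deleted.
Assume that $\|\vartheta_r\|,\|\eta_r\|,\|\lambda_r\|\le\Lambda$ for all $r$. In
this section the constants $C$, and those implied by $O(\cdot)$, depend only on
$\alpha$ and $\Lambda$. We write $\|\cdot\|_p$ for the Schatten norms. Put
\begin{equation*}
\kappa_r\coloneqq\|\vartheta_r-\vartheta_{r-1}\|+\|\eta_r-\eta_{r-1}\|
+|\varepsilon_r-\varepsilon_{r-1}|,\qquad
\sA_{sr}\coloneqq\mathbf 1_{r<s}\,
\frac{\sqrt{\kappa_r\kappa_s}}{(1+n_s-n_r)^{\gamma}} .
\end{equation*}
Let $\sA'$ be the $m\times m$ matrix obtained from $\sA$ by setting to zero the
entries for which $\sL_{sr}$ vanishes identically. Let $\ell^2_{\pm\gamma}$ be the
sequence space with norm $(\sum_{i\ge0}(1+i)^{\pm2\gamma}|x_i|^2)^{1/2}$.

\begin{lemma}
\label{lem:weights}
For $\psi\in\cB$ and $n\ge0$, the operators
\begin{equation*}
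\cH(z^{-n}\psi)\colon\ell^2_{-\gamma}\to\ell^2_\gamma,\qquad
\cH(z^{n}\widetilde\psi)\colon\ell^2_\gamma\to\ell^2_{-\gamma},\qquad
T(z^{-n}\psi)\colon\ell^2_\gamma\to\ell^2
\end{equation*}
have norm at most $C(1+n)^{-\gamma}\|\psi\|$. For the first operator this bound
holds in the Hilbert--Schmidt norm.
\end{lemma}

\begin{proof}
The $(i,j)$ entries are $(\psi)_k$, with $k=n+i+j+1$, $k=n-i-j-1$, and $k=n+i-j$,
respectively. In the first case, each of $1+n$, $1+i$, $1+j$ is at most $k$, and
each $k$ occurs at most $k$ times. So the squared Hilbert--Schmidt norm is at most
$(1+n)^{-2\gamma}\sum_{k\ge1}k^{1+6\gamma}|(\psi)_k|^2$, and $1+6\gamma=2\alpha$.
In the second case $1+n\le2(1+|k|)(1+i)(1+j)$, and in the third
$1+n\le(1+|k|)(1+j)$. By the Schur test, both norms are at most
$C(1+n)^{-\gamma}\sum_k(1+|k|)^\gamma|(\psi)_k|$. The last sum is at most
$C\|\psi\|$ because $\alpha-\gamma>1/2$.
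\end{proof}

In particular, for $\psi,\chi\in\cB$ and $n\ge0$,
\begin{equation}
\label{eq:pairing}
|\langle z^{-n}\psi,z^n\chi\rangle|\le C(1+n)^{-2\gamma}\|\psi\|\,\|\chi\|.
\end{equation}

\begin{proposition}
\label{prop:bounds}
{\rm(a)} If $\|\sA\|_2\le\Lambda$, then
$|\det(I-\cK)-1|\le C\|\sA\|_2\|\sA'\|_2$.

{\rm(b)} If $\|\sA\|_3$ is small enough in terms of $\alpha$ and $\Lambda$, then
\begin{equation*}
\det(I-\cK)=\exp\Bigl\{\sum_{r<s}\langle\sL_{sr},\sU_{rs}\rangle
+O(\|\sA\|_3^3)\Bigr\}.
\end{equation*}
\end{proposition}

\begin{proof}
Replacing $(f_r,g_r)$ by $(t_rf_r,g_r/t_r)$ with $t_r>0$ conjugates $\sL$, $\sU$
and $\cK$ by a constant diagonal matrix. This preserves $\det(I-\cK)$ and each
$\langle\sL_{sr},\sU_{rs}\rangle$. So we may assume that the entries of
$z^{-n_r}f_r$ and $z^{n_r}g_r$ have norm at most $\sqrt{\kappa_r}$. By
\eqref{eq:LU} and \eqref{eq:inverses}, for $r<s$ the $(s,r)$ entries of
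$\sL^{\pm1}$ and $(\widetilde\sU^\top)^{\pm1}$ then have the form
\begin{equation}
\label{eq:entry_form}
z^{-(n_s-n_r)}\psi,\qquad\|\psi\|\le C\sqrt{\kappa_r\kappa_s}.
\end{equation}
Write $\cK=-XY$ with $X=T(\sL)^{-1}\cH(\sL)$ and
$Y=\cH(\widetilde\sU)T(\sU)^{-1}$. By \eqref{eq:TH},
$T(\sL)T(\sL^{-1})=I-\cH(\sL)\cH(\widetilde\sL^{-1})$, and the Hankel factors are
strictly lower block triangular. Hence $X$ is the finite sum $\sum_{k\ge1}X_k$,
where
\begin{equation*}
X_{2l+1}=\bigl(\cH(\sL)\cH(\widetilde\sL^{-1})\bigr)^l\,\cH(\sL),\qquad
X_{2l+2}=T(\sL^{-1}-I)\,X_{2l+1}.
\end{equation*}
The transpose $Y^\top$ has the same form as $X$, with $\widetilde\sU^\top$ in place
of $\sL$. This gives a similar expansion $Y=\sum_{k\ge1}Y_k$.

For an operator $F$ on $H^m$, let $|F|$ be the $m\times m$ matrix of the
Hilbert--Schmidt norms of its blocks. Apply Lemma~\ref{lem:weights} to the factors
of $X_k$ from right to left, using
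$\ell^2_\gamma\subset\ell^2\subset\ell^2_{-\gamma}$, and do the same for
$Y_k^\top$. We obtain the entrywise bounds
\begin{equation}
\label{eq:majorant}
|X_k|\le C^k\sA^{k-1}\sA',\qquad |Y_k|\le C^k(\sA^\top)^k .
\end{equation}

(a) Let $\rho_s$ be the Euclidean norm of the $s$-th row of $\sA$. Iterating the
inequality $|(\sA x)_s|^2\le\rho_s^2\sum_{r<s}|x_r|^2$, we get
\begin{equation*}
\|\sA^k\|_{\rm op}^2\le\sum_{s_1<\dots<s_k}\rho_{s_1}^2\cdots\rho_{s_k}^2
\le\|\sA\|_2^{2k}/k!\,.
\end{equation*}
Summing \eqref{eq:majorant} over $k$ therefore gives $\|X\|_2\le C\|\sA'\|_2$ and
$\|Y\|_2\le C\|\sA\|_2$. Now use $\|\cK\|_1\le\|X\|_2\|Y\|_2$ and
$|\det(I-\cK)-1|\le e^{\|\cK\|_1}-1$.

(b) If $\|\sA\|_3$ is small, then $\|XY\|_{\rm op}<1$ by \eqref{eq:majorant}. So
$\det(I+XY)$ is the exponential of $\sum_{l\ge1}(-1)^{l-1}\tr(XY)^l/l$. Expand this
series into traces of words $X_{k_1}Y_{k_2}\cdots Y_{k_{2l}}$. There are at most
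$2^k$ words of total degree $k=k_1+\dots+k_{2l}$. The trace of a product of two or
more operators is bounded by the product of their Hilbert--Schmidt norms. So for
$k\ge3$ the trace of each word is at most
\begin{equation*}
C^k\tr(\sA+\sA^\top)^k\le(2C\|\sA\|_3)^k
\end{equation*}
in absolute value. These words contribute $O(\|\sA\|_3^3)$. The only other word is
$X_1Y_1=\cH(\sL)\cH(\widetilde\sU)$, whose trace is
$\sum_{r<s}\langle\sL_{sr},\sU_{rs}\rangle$.
\end{proof}

We now return to the staircase chain. For $0\le j\le N$ it has at most two steps
at position $j+1$, and they satisfy $\kappa_r\le C\delta_j$. Call a step
\emph{interior} if it is neither the first nor the last. Since
\begin{equation}
\label{eq:state_inverse}
[\vartheta,\eta,0]^{-1}=
\begin{pmatrix}0&1/\vartheta\\-1/\eta&1/(\vartheta\eta)\end{pmatrix},
\end{equation}
formulas \eqref{eq:fg} and \eqref{eq:LU} show that, for interior steps $r<s$,
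\begin{equation}
\label{eq:mixed}
\begin{aligned}
\sL_{sr}&=0&&\text{if $r$ is a column step and $s$ is a row step},\\
\sU_{rs}&=0&&\text{if $r$ is a row step and $s$ is a column step}.
\end{aligned}
\end{equation}

\begin{theorem}
\label{thm:error}
Let the tilts be regular, with $\|\log\varphi\|,\|u_j\|,\|v_j\|\le\Lambda$. Let
$\cE_N$ be given by \eqref{eq:E}, and put
$\cE_N'=\sum_{j=1}^{N-1}\|\Delta u_j\|\,\|\Delta v_j\|$. If
$\cE_N+\cE_N'\le\Lambda$, then
\begin{equation*}
\biggl|\frac{D_N^{\xi,\theta}(\varphi)}{\cG_N\cZ_N}-1\biggr|
\le C\sqrt{\cE_N(\cE_N+\cE_N')},
\end{equation*}
where $C$ depends only on $\alpha$ and $\Lambda$.
\end{theorem}

\begin{proof}
Pairs of steps at distinct positions contribute at most $C\cE_N$ to
$\|\sA\|_2^2$, and pairs at equal positions contribute at most $C\cE_N'$. By
\eqref{eq:mixed}, the latter pairs do not contribute to $\sA'$. Apply
Theorem~\ref{thm:main} and Proposition~\ref{prop:bounds}(a), with a larger
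$\Lambda$.
\end{proof}

For example, if $\alpha>2$ and $\delta_j=O(1/N)$ for $0<j<N$, the error is
$O(1/N)$.

\section{Strong Szeg\H{o} asymptotics}
\label{sec:asymptotics}

\subsection{Profiles of finite \texorpdfstring{$p$}{p}-variation}

Given profiles $u,v\colon[0,1]\to\cB$, take the tilts
\begin{equation}
\label{eq:sample}
\xi_j=e^{u(j/N)},\qquad\theta_j=e^{v(j/N)},\qquad1\le j\le N.
\end{equation}
Write $u_{st}=u(t)-u(s)$, $v_{st}=v(t)-v(s)$, and
$\delta(s,t)=\|u_{st}\|+\|v_{st}\|$. Let $\omega(s,t)$ be the supremum of
$\sum_k\delta(t_k,t_{k+1})^p$ over all partitions $(t_k)$ of $[s,t]$. This function
is superadditive. The profiles have \emph{finite $p$-variation} if
$\omega(0,1)<\infty$. They are then bounded and have one-sided limits everywhere.
The values at $0$ are never sampled, so we take the profiles to be continuous at
$0$. Put $w=u+v+\log\varphi$ and
\begin{equation*}
\Phi(s,t)\coloneqq\langle w(s),u_{st}\rangle+\langle v_{st},w(s)\rangle
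+\langle v_{st},u_{st}\rangle .
\end{equation*}

\begin{theorem}
\label{thm:szego}
Let $1\le p<2$, $\alpha>7/2-3/p$, and $\log\varphi\in\cB$. Let
$u,v\colon[0,1]\to\cB$ be left-continuous, continuous at $0$, and of finite
$p$-variation. Then the sums $\sum_k\Phi(t_k,t_{k+1})$ over partitions of $[0,1]$
have a limit $\mathcal I$ as the mesh tends to zero, and for the tilts
\eqref{eq:sample},
\begin{equation*}
\lim_{N\to\infty}\frac{D_N^{\xi,\theta}(\varphi)}{\cG_N}
=\exp\bigl\{\langle w(1),w(1)\rangle-\mathcal I\bigr\}.
\end{equation*}
\end{theorem}

For piecewise $C^1$ profiles,
$\mathcal I=\int_0^1(\langle w,u'\rangle+\langle v',w\rangle)\,dx+\sum_x\Phi(x,x+)$,
where the sum runs over the jumps.

\begin{proof}
Fix $\rho>0$. By compactness and the existence of one-sided limits, $[0,1]$ can be
cut into finitely many intervals on whose interiors the profiles oscillate by at
most $\rho$. By the continuity assumptions, the set $F\subset(0,1)$ of cut points
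satisfies
\begin{equation}
\label{eq:regulated}
\delta(s,t)\le\rho\qquad\text{whenever }s<t\text{ and }[s,t)\cap F=\varnothing.
\end{equation}

\emph{The Fredholm factor.}
The condition on $\alpha$ means that $\gamma>1-1/p$. Choose $q\in(p,2)$ with
$\gamma>1-1/q$. The sequence $(l^{-2\gamma})_{l\ge1}$ lies in $\ell^{q/(2q-2)}$, so
Young's convolution inequality gives
\begin{equation}
\label{eq:young}
\sum_{i<j}|x_i|\,|y_j|\,(j-i)^{-2\gamma}\le C\|x\|_{\ell^q}\|y\|_{\ell^q}.
\end{equation}
Call an index $j$ exceptional if $j\in\{0,N\}$ or $[j/N,(j+1)/N)$ meets $F$. The
sequence $(\delta_j)$ is bounded in $\ell^p$, hence in $\ell^q$, uniformly in $N$.
By \eqref{eq:regulated}, its nonexceptional part has $\ell^q$ norm
$O(\rho^{1-p/q})$. By \eqref{eq:young}, the pairs with a nonexceptional index
contribute $O(\rho^{1-p/q})$ to $\cE_N$. There are at most $|F|+2$ exceptional
indices, and their mutual distances tend to infinity, so the other pairs
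contribute $o(1)$. As $\rho$ is arbitrary, $\cE_N\to0$. Also,
$\cE_N'\le\sum_j\delta_j^2$ is bounded. By Theorem~\ref{thm:error},
$D_N^{\xi,\theta}(\varphi)/(\cG_N\cZ_N)\to1$.

\emph{The constant.}
By \eqref{eq:junction},
\begin{equation*}
\cZ_N=\exp\Bigl\{\langle w(1),w(1)\rangle
-\sum_{j=1}^{N-1}\Phi\bigl(\tfrac jN,\tfrac{j+1}N\bigr)\Bigr\},
\end{equation*}
and $\Phi(0,1/N)\to0$. It remains to show that $\mathcal I$ exists. For $s<x<t$,
bilinearity gives
\begin{equation}
\label{eq:defect}
\Phi(s,x)+\Phi(x,t)-\Phi(s,t)
=\langle u_{sx},u_{xt}\rangle+\langle v_{xt},v_{sx}\rangle .
\end{equation}
Fix $0<\beta<2-p$, and put $\nu=(2-\beta)/p>1$. Suppose that $[s,t)$ contains at
most one point of $F$. Then one of $\delta(s,x)$, $\delta(x,t)$ is at most $\rho$,
so \eqref{eq:defect} is at most $\rho^\beta\omega(s,t)^\nu$ in absolute value.

By superadditivity, a partition of such an interval $[s,t]$ into $l\ge2$ parts has
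an interior point $t_k$ with $\omega(t_{k-1},t_{k+1})\le2\omega(s,t)/(l-1)$. Remove
such points one at a time. This shows that the sum over the partition differs from
$\Phi(s,t)$ by at most $\rho^\beta(2\omega(s,t))^\nu\sum_{l\ge1}l^{-\nu}$.
Consequently, once the mesh of a partition of $[0,1]$ is below the smallest gap of
$F$, every refinement changes its sum by $O(\rho^\beta)$. Comparing two fine
partitions with their common refinement proves that the limit exists.
\end{proof}

\begin{remark}
Take $\varphi=\theta_i=1$ and $\xi_j=\mu_j+\mu_j^{-1}-z-z^{-1}$, where
$\mu_j=\mu(j/N)$ and $\inf\mu>1$. The minor is the determinant of a discrete
Schr\"odinger operator, and
\begin{equation*}
\cG_N=\prod_{j=1}^N\mu_j,\qquad
\cZ_N=\frac1{\sqrt{(1-\mu_1^{-2})(1-\mu_N^{-2})}}
\prod_{j=1}^{N-1}\frac{\mu_j\mu_{j+1}-1}{\sqrt{(\mu_j^2-1)(\mu_{j+1}^2-1)}}.
\end{equation*}
The factors of the last product are $1+O((\mu_{j+1}-\mu_j)^2)$. For piecewise
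smooth $\mu$, applying the Euler--Maclaurin formula to $\cG_N$ recovers the
formulas of \cite{Kac} and \cite[Theorem~3]{BM}. Theorem~\ref{thm:szego} applies to
every such $\mu$ that is left-continuous and of finite $p$-variation for some
$p<2$.
\end{remark}

\subsection{Rougher tilts}

For rougher tilts, nearby increments interact. Their contribution is described by
\begin{equation*}
\mathcal R_N\coloneqq\sum_{1\le i<j\le N-1}
\Bigl(\langle z^{i-j}\Delta u_i,\,z^{j-i}\Delta u_j\rangle
+\langle z^{i-j}\Delta v_j,\,z^{j-i}\Delta v_i\rangle\Bigr).
\end{equation*}

\begin{theorem}
\label{thm:rough}
Let $\alpha>7/2$ and $\log\varphi\in\cB$. For each $N$ take regular tilts, with
$\|u_j\|$ and $\|v_j\|$ bounded uniformly in $j$ and $N$. Assume that
$\mathcal V_N\coloneqq\bigl(\sum_{j=1}^{N-1}\delta_j^3\bigr)^{1/3}\to0$. Then, as
$N\to\infty$,
\begin{equation*}
D_N^{\xi,\theta}(\varphi)=\cG_N\,\cZ_N\,e^{\mathcal R_N}
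\bigl(1+O(\mathcal V_N+N^{-2\gamma})\bigr).
\end{equation*}
In particular, this applies to the tilts \eqref{eq:sample} when
$u,v\colon[0,1]\to\cB$ are H\"older of exponent above $1/3$.
\end{theorem}

\begin{proof}
Here $\gamma>1$, and $\delta_j\le\mathcal V_N$ for $0<j<N$. Consider the matrix
$\sA$ of the staircase chain. The squares of the entries in its first column and
last row add up to $O(\mathcal V_N+N^{-2\gamma})$. Split the other entries
according to the distance $l=n_s-n_r$ and the types of the two steps. Each piece
has at most one nonzero entry in every row and column, so its norm $\|\cdot\|_3$
is at most
\begin{equation*}
C(1+l)^{-\gamma}\Bigl(\sum_{0<j<N-l}(\delta_j\delta_{j+l})^{3/2}\Bigr)^{1/3}
\le C(1+l)^{-\gamma}\,\mathcal V_N .
\end{equation*}
Summing over $l$, we get $\|\sA\|_3=O(\mathcal V_N^{1/2}+N^{-\gamma})$. By
Theorem~\ref{thm:main} and Proposition~\ref{prop:bounds}(b), it remains to compare
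$\sum_{r<s}\langle\sL_{sr},\sU_{rs}\rangle$ with $\mathcal R_N$.

By \eqref{eq:pairing} and \eqref{eq:entry_form}, each term is $O(\sA_{sr}^2)$. So
the terms involving the first or the last step add up to
$O(\mathcal V_N+N^{-2\gamma})$. By \eqref{eq:mixed}, pairs of interior steps of
different types contribute zero. Let $r,s$ be interior steps of the same type, at
positions $i+1<j+1$. By \eqref{eq:fg} and \eqref{eq:state_inverse}, the pair
$(z^{j-i}L_{sr},\,z^{i-j}U_{rs})$ equals
\begin{equation*}
\Bigl(\frac{\xi_{i+1}-\xi_i}{\xi_{i+1}},\ \frac{\xi_{j+1}-\xi_j}{\xi_{i+1}}\Bigr)
\qquad\text{or}\qquad
\Bigl(\frac{\theta_{j+1}-\theta_j}{\theta_{i+1}},\
\frac{\theta_{i+1}-\theta_i}{\theta_{i+1}}\Bigr)
\end{equation*}
for column and row steps, respectively. These are $(\Delta u_i,\Delta u_j)$ and
$(\Delta v_j,\Delta v_i)$, up to factors of the form
$1+O(\delta_i+\dots+\delta_j)$ in $\cB$. The ratios $d_r^\pm/d_s^\pm$ have this
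form too. Dropping all these factors produces $\mathcal R_N$. By
\eqref{eq:pairing} and H\"older's inequality, the error is at most
\begin{equation*}
C\sum_{0<i<j<N}\frac{\delta_i\delta_j(\delta_i+\dots+\delta_j)}{(j-i)^{2\gamma}}
\le C\,\mathcal V_N^3\sum_{l\ge1}\frac{l+1}{l^{2\gamma}}=O(\mathcal V_N^3).
\qedhere
\end{equation*}
\end{proof}

\subsection{Failure of the limit theorem at \texorpdfstring{$p=2$}{p=2}}

Let $N_n=2^{2^n}$, and take $\varphi=1$, $v=0$, and
\begin{equation*}
u(x)=h(x)\,(z^2+z^{-2}),\qquad h(x)=\sum_{n\ge1}N_n^{-1/2}\cos(\pi N_nx).
\end{equation*}

\begin{proposition}
\label{prop:sharp}
For every $\alpha$, the profile $u\colon[0,1]\to\cB$ is H\"older of exponent $1/2$,
and hence of finite $2$-variation. For the tilts \eqref{eq:sample}, the ratio
$D_N^{\xi,\theta}(1)/\cG_N$ has no limit, and
$D_N^{\xi,\theta}(1)/(\cG_N\cZ_N)\to e^{-4}$ along $N=N_n$.
\end{proposition}

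\begin{proof}
We have $|h(x)-h(y)|\le\sum_{k\ge1}2^{-k/2}\min(2,\pi2^k|x-y|)\le C|x-y|^{1/2}$. So
Theorem~\ref{thm:rough} applies. With $h_j=h(j/N)$ and $\Delta h_j=h_{j+1}-h_j$,
the definitions give
\begin{equation*}
\cG_N=1,\qquad\log\cZ_N=h_1^2+h_N^2+\sum_{j=1}^{N-1}(\Delta h_j)^2,\qquad
\mathcal R_N=\sum_{j=1}^{N-2}\Delta h_j\,\Delta h_{j+1}.
\end{equation*}
Therefore
\begin{equation}
\label{eq:example}
D_N^{\xi,\theta}(1)=\exp\Bigl\{h(0)^2+h(1)^2
+\frac12\sum_{j=1}^{N-2}(h_{j+2}-h_j)^2+o(1)\Bigr\}.
\end{equation}
Let $N=N_n$ or $N=2N_n$. The terms of $h$ with index above $n$ are constant on the
grid $\frac1N\mathbb Z$. The terms with index below $n$ have total Lipschitz
constant $O(N^{1/4})$, so they contribute $O(N^{-3/4})$ to each increment. Hence
only the $n$-th term affects the limits of the sums above.

For $N=N_n$ this term is $(-1)^jN^{-1/2}$. Then $\mathcal R_N\to-4$, and the sum in
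\eqref{eq:example} tends to $0$. For $N=2N_n$ it is $N_n^{-1/2}\cos(\pi j/2)$, and
the sum in \eqref{eq:example} tends to $4$. The two subsequential limits of
$D_N^{\xi,\theta}(1)$ thus differ by the factor $e^2$.
\end{proof}

\end{document}
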